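# The Approximability Threshold of Committee Polyhedral Separability over a Given Pool of Hyperplanes

Claude

*Autonomous unpublished manuscript*

**Abstract.** The minimum affine separating committee (MASC) problem asks for a shortest sequence of affine functions whose majority vote classifies $m$ labelled points. We determine its approximability exponent in every fixed dimension $n\geqslant2$ when the members are chosen, with repetitions, from a pool given in the input. A deterministic polynomial-time algorithm achieves the ratio $O(m^{1/2-1/(2n)}\sqrt{\log m})$. For every $\varepsilon>0$, achieving the ratio $m^{1/2-1/(2n)-\varepsilon}$ is NP-hard, even for points in general position. In the plane, the exponent is thus exactly $1/4$. The algorithm also applies when all hyperplanes are allowed. The lower bound is proved only for a given pool.

**Keywords:** polyhedral separability, committees, ensemble pruning, hardness of approximation, discrepancy.

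## 1. Introduction

A committee classifies a point by the simple majority of several affine functions. Training such a rule with the fewest members is the MASC problem. Khachay and Poberii (2009) proved it NP-hard in every fixed dimension $n\geqslant2$, even for sets in general position. For $m$ points they obtained the ratio $O(m/n)$, and $O(\log m)$ under a structural assumption. They left the approximation threshold in fixed dimension open. Boosting later gave a ratio of order $\sqrt{m\log m}$ (Khachay, 2015), whose exponent does not depend on $n$.

In fixed dimension, all relevant hyperplanes can be listed in polynomial time, so the difficulty lies in selecting among listed candidates. Selection from an arbitrary list is also a learning problem in its own right, a form of ensemble pruning (Margineantu and Dietterich, 1997). We call it MASC-P($n$) and determine how much a fixed dimension helps in solving it. Put
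$$\alpha=\frac12-\frac1{2n}.$$
The results are as follows.

1. For all fixed $n\geqslant2$ and $\varepsilon>0$, it is NP-hard to approximate MASC-P($n$) within $m^{\alpha-\varepsilon}$, even for sets in general position (Section 3).
2. Both MASC-P($n$) and the unrestricted problem in dimension $n$ can be approximated within $O(m^\alpha\sqrt{\log m})$ in polynomial time (Section 4).

The first result is the main one. Its proof uses the freedom to leave hyperplanes out of the pool, so it does not determine the threshold of the unrestricted problem.

The number $\alpha$ is the discrepancy exponent of halfspaces (Alexander, 1990; Matoušek *et al.*, 1993). Alon *et al.* (2023) used discrepancy to construct samples on which majority votes must be large compared with the inverse margin. Their examples limit the linear relaxation but do not give computational hardness. Charikar *et al.* (2011) proved tight NP-hardness bounds for the discrepancy of abstract set systems.

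Hardness of discrepancy does not suffice for committees, because committee inequalities are homogeneous. A half-integral solution, for instance, becomes a committee at a cost of a factor two. We must exclude all scaling factors up to nearly $m^\alpha$ at once, and realize the construction by hyperplanes without a loss in the exponent.

## 2. Definitions, Problems, and Known Results

Let $A,B\subset\mathbb Q^n$ be disjoint finite sets, $Z=A\cup B$, and $m=|Z|\geqslant2$. The set $Z$ is in *general position* if no $n+1$ of its points lie on a hyperplane.

DEFINITION 1. A finite sequence of affine functions is a *committee separating $A$ and $B$* if more than half of its members are positive at each point of $A$, and more than half are negative at each point of $B$.

PROBLEM 1 (MASC($n$)). Given $A$ and $B$, find a separating committee with the fewest members. The restriction to sets in general position is denoted by MASC-GP($n$).

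PROBLEM 2 (MASC-P($n$)). Given $A$, $B$, and a finite pool $\mathcal F$ of rational affine functions having no zeros in $Z$, find a separating committee with the fewest members, all taken from $\mathcal F$. Repetitions are allowed, and a committee is specified by its multiplicities.

The optimum is denoted by $\mathrm{opt}$, with $\mathrm{opt}=\infty$ if no committee exists.

Problem 1 is a special case of Problem 2. Indeed, a small perturbation removes the zeros of a member without losing any correct vote. It therefore suffices to put into the pool one function for each of the $O(m^n)$ affine dichotomies of $Z$.

**Theorem 1** (Khachay and Poberii, 2009). *MASC-GP($n$) is NP-hard for each fixed $n\geqslant2$.*

We use three further known results.

**Theorem 2** (Matoušek *et al.*, 1993). *Fix $n\geqslant2$. Given $N$ affine functions having no zeros in $Z$, one can find in deterministic polynomial time signs $\chi_f=\pm1$ such that*
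$$\Big|\sum_f\chi_f\operatorname{sgn}f(z)\Big|=O\big(N^\alpha\sqrt{\log 2N}\big)\qquad(z\in Z).$$

This is the bound for set systems with dual shatter function $O(k^n)$, applied to the sets $\{f:f(z)>0\}$ and the whole ground set. The signs come from a matching with low crossing number and the method of conditional expectations.

**Theorem 3** (Batson *et al.*, 2012). *Let $\mu$ be a rational measure on a finite set, and let $V$ be the span of $N$ given rational-valued functions on this set. One can find in deterministic polynomial time a measure $\mu'$ supported on $O(N)$ points such that*
$$\int g^2d\mu\leqslant\int g^2d\mu'\leqslant9\int g^2d\mu\qquad(g\in V).$$

PROPOSITION 1 (Beneš, 1965). Every permutation of a finite Cartesian power $D^\rho$ is a product of $2\rho-1$ permutations, each of which changes only one fixed coordinate. The factors can be found in time polynomial in $|D|^\rho$.

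## 3. The MASC-P($n$) Problem: Hardness of Approximation

**Theorem 4.** *Fix $n\geqslant2$ and $0<\varepsilon<\alpha$. It is NP-hard to distinguish instances of MASC-P($n$) with $\mathrm{opt}\leqslant m$ from those with $\mathrm{opt}>m^{1+\alpha-\varepsilon}$. This holds even if $Z$ is in general position, $\mathcal F=-\mathcal F$, and $|\mathcal F|\leqslant m$.*

We reduce from 3SAT. The formula is turned into linear systems over small prime fields, then into one integer system, then into an array with zero line sums. Finally, each cell of the array becomes two families of parallel hyperplanes.

Encode the formula in the standard way by equations
$$\sum_{i,j=0}^{\nu}a_{ij}x_ix_j=0,\qquad x_0=1,\tag{1}$$
with integer coefficients, including all equations $x_i^2=x_0x_i$. Over any field, they are solvable exactly when the formula is satisfiable.

Let $d=n-1$. Fix an integer $r\geqslant10$, to be chosen at the end, and put
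$$h=\max\{\nu^r,h_0\},\qquad T=h^r,$$
where $h_0=h_0(n,r,\varepsilon)$ is a sufficiently large integer. Implied constants may depend on $n$ and $r$. Every construction below takes deterministic polynomial time.

### 3.1. Sparse Solutions over Prime Fields

The first lemma is a version of the coding theorem of Song (2026), and its construction follows the exposition of Gao (2026). We include a proof because the characteristic must grow with the input. The vanishing-polynomial step is modelled on Guruswami *et al.* (2009).

**Lemma 1.** *For each prime $p\leqslant h^{1/r}$ one can construct a $T\times T$ system $Cx=c$ over $\mathbb F_p$ with the following properties. If the formula is satisfiable, some solution has at most $h^2$ nonzero entries. Otherwise every solution, over any extension of $\mathbb F_p$, has at least $T/h^5$ nonzero entries.*

*Proof.* Put $k=r-5$ and $J=h^k$. Let $q$ be the least power of $p$ exceeding $2kph\nu$, so that $q=O(h^{1+3/r})$. Construct an extension $E=\mathbb F_q(\zeta)$ of degree $\nu$ (Shoup, 1990). The unknowns are
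$$Y_{ij}(\sigma,\lambda)\in\mathbb F_p\qquad(0\leqslant i,j\leqslant\nu,\ \sigma\in\mathbb F_q,\ \lambda\in\mathbb F_q^k).$$
Their number is $O(h^{k+4+2/r})<T$.

For $e\in\{0,\dots,2ph-1\}^k$ put $[e]=\sum_{l=0}^{k-1}e_lh^l$. Let $F_{ij,e}$ be the polynomial of degree below $q$ with values
$$F_{ij,e}(\sigma)=\sum_\lambda Y_{ij}(\sigma,\lambda)\lambda^e\qquad(\sigma\in\mathbb F_q).$$
Require that $F_{ij,e}(\zeta)$ depend on $e$ only through $[e]$, and denote this value by $\eta_{ij}([e])$. Require also that $\eta_{00}(0)=1$ and that, for $0\leqslant t<J$,
$$\eta_{ij}(t)=\eta_{ji}(t),\qquad \eta_{ij}(pt)=\eta_{ij}(t)^p,$$
$$\eta_{0j}(t+1)=\sum_{i=1}^\nu\zeta^{i-1}\eta_{ij}(t),\qquad \sum_{i,j}a_{ij}\eta_{ij}(t)=0,$$
the last for each equation in (1). These conditions are affine over $\mathbb F_p$. Elimination and padding with zeros make the system $T\times T$.

Suppose $x$ solves (1). Put $\xi=\sum_{i\geqslant1}\zeta^{i-1}x_i$, and take polynomials $P_l$ over $\mathbb F_q$ of degree below $\nu$ with $P_l(\zeta)=\xi^{h^l}$. Let $Y_{ij}(\sigma,\lambda)=x_ix_j$ when $\lambda=(P_l(\sigma))_l$, and let it be zero otherwise. Then $F_{ij,e}=x_ix_j\prod_lP_l^{e_l}$, since this product has degree below $q$. Hence $\eta_{ij}(t)=x_ix_j\xi^t$, and all conditions hold. At most $(\nu+1)^2q\leqslant h^2$ entries are nonzero.

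Conversely, consider a solution with fewer than $J=T/h^5$ nonzero entries. Applying a linear projection onto $\mathbb F_p$, we may assume that it is over $\mathbb F_p$. By counting coefficients, some nonzero polynomial $\sum_e\psi_e\lambda^e$, with all $e_l<h$, vanishes at every $\lambda$ occurring in the support. Thus $\sum_e\psi_eF_{ij,e+e'}=0$ whenever all $e'_l<ph$. Evaluation at $\zeta$ gives
$$\sum_e\psi_e\,\eta_{ij}([e]+t)=0\qquad(0\leqslant t<pJ).$$
The polynomial $\Psi=\sum_e\psi_eX^{[e]}$ is nonzero and has degree below $J$. By the recurrence, there are linear functionals $L_{ij}$ on $\overline E[X]/(\Psi)$ with $L_{ij}(X^t)=\eta_{ij}(t)$ for $t<pJ$. They satisfy $L_{ij}(P^p)=L_{ij}(P)^p$ for every $P$. Therefore they vanish on nilpotents and map idempotents into $\mathbb F_p$.

Since $L_{00}(1)=1$, the primitive idempotent $\pi$ of some root $\xi$ of $\Psi$ has $L_{00}(\pi)\ne0$. Put $b_{ij}=L_{ij}(\pi)\in\mathbb F_p$ and $x_i=b_{i0}/b_{00}$. The element $(X-\xi)\pi$ is nilpotent, so
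$$\xi b_{0j}=\sum_{i=1}^\nu\zeta^{i-1}b_{ij}.$$
For $j=0$ this gives $\xi=\sum_{i\geqslant1}\zeta^{i-1}x_i$. Comparing coefficients of the powers of $\zeta$ and using symmetry, we get $b_{ij}=b_{00}x_ix_j$. As $\sum a_{ij}b_{ij}=0$, the vector $x$ solves (1). ∎

### 3.2. An Integer System That Resists Scaling

We make the system sparse and tolerant of errors by the low-degree extension and sum-check technique (Babai *et al.*, 1991). A simple form of the axis-parallel line test suffices.

**Lemma 2.** *Let $S$ be a set of $4h$ elements of a field $F$, and let $V:S^k\to F$. Call an axis-parallel line bad if the restriction of $V$ to it is not a polynomial of degree below $2h$. Suppose there are at most $\delta|S|^{k-1}$ bad lines, where $\delta\leqslant6^{-k}/|S|$. Then $V$ differs from a polynomial with individual degrees below $2h$ on at most a $\delta$ fraction of $S^k$.*

*Proof.* For $k=1$ there is no bad line. Let $k\geqslant2$, and slice $S^k$ by the last coordinate. At least $2h$ slices satisfy the hypothesis with $2\delta$. Apply induction to $2h$ of them and interpolate to get a polynomial $P$.

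The functions $V$ and $P$ agree on every good line in the last direction on which they agree at the chosen slices. Hence the density $\beta$ of $D=\{V\ne P\}$ is at most $(1+4h)\delta<3^{-k}$.

A good line that meets $D$ has more than half of its points in $D$. So each coordinate projection of $D$ to $S^{k-1}$ has density at most $2\beta+\delta$. The Loomis–Whitney inequality gives $\beta^{k-1}\leqslant(2\beta+\delta)^k$. If $\beta>\delta$, this forces $\beta\geqslant3^{-k}$, a contradiction. ∎

**Lemma 3.** *One can construct a homogeneous integer system $Mz=0$ and a set $U$ of at least $T^2$ of its variables with the following properties. Each row and column of $M$ has $\ell_1$-norm at most $h^2$, and the absolute values of all entries sum to at most $T^2h^2$. Moreover:*

1. *If the formula is satisfiable, some integer solution equals $1$ on $U$ and has $\|z\|_1\leqslant T^2h^3$.*
2. *Otherwise, every integer vector with $z\geqslant1$ on $U$ and $\|z\|_1\leqslant T^3/h^8$ violates more than $T^2/h^8$ equations.*

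*Proof.* 1. Fix a prime $p\leqslant h^{1/r}$ and the system from Lemma 1. Take the smallest extension $F$ of $\mathbb F_p$ with at least $4h$ elements, and sets $0\in H\subset S\subseteq F$ of sizes $h$ and $4h$. Index the rows and columns of $C$ by $H^r$. Interpolate $C$ and $c$ by polynomials $\widetilde C(i,j)$ and $\widetilde c(i)$ with individual degrees below $h$.

The new unknowns are tables $V,W_0,\dots,W_r:S^r\times S^r\to F$. Write $j[l\leftarrow t]$ for $j$ with its $l$th coordinate replaced by $t$. Impose the following equations.

- (a) Each table has degree below $2h$ on each axis-parallel line. This takes $2h$ equations per table and line.
- (b) At every point $(i,j)$, and for $1\leqslant l\leqslant r$,
$$V(i,j)=V(i[l\leftarrow0],j),\qquad W_0(i,j)=\widetilde C(i,j)V(i,j),$$
$$W_l(i,j)=\sum_{t\in H}W_{l-1}(i,j[l\leftarrow t]),\qquad W_r(i,j)=\widetilde c(i).$$
- (c) $V(i,j)=0$ for $i,j\in H^r$.

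There are $O(T^2)$ equations with $O(h)$ terms each, and each unknown occurs $O(h)$ times. For a satisfiable formula, let $V$ interpolate the sparse solution in the variables $j$, and define the $W_l$ recursively. Then (a) and (b) hold, and at most $Th^2$ equations (c) fail.

Suppose now that some assignment violates at most $T^2/h^7$ equations. By Lemma 2, each table differs from a polynomial with individual degrees below $2h$ in at most $4T^2/h^6$ entries. Each entry occurs in $O(h)$ equations, so these polynomials satisfy each identity (b) outside an $O(h^{-5})$ fraction of the points. A nonzero polynomial with individual degrees below $3h$ is nonzero on at least a $4^{-2r}$ fraction of $S^{2r}$. Hence (b) holds identically.

The polynomial close to $V$ is therefore independent of $i$, and its values on $H^r$ solve $Cx=c$. By (c), at most $5T/h^6<T/h^5$ of these values are nonzero. Thus the formula is satisfiable.

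2. Carry out this construction for the first $\lceil\log_2T\rceil+1$ primes. They are polylogarithmic in $h$, and their product exceeds $T$. Expand every equation in a basis over its prime field, which costs polylogarithmic factors.

Take the smallest Boolean cube with at least as many vertices as there are scalar equations. Let $U$ consist of one integer variable for each vertex, and require equality along every edge. Assign to each scalar equation $e$ its own variable $u_e\in U$. If $e$ reads $\sum_va_vx_v\equiv b\pmod p$, with $0\leqslant a_v,b<p$, replace it by the integer equations
$$\sum_va_vx_v=bu_e+pk_e+y_{e,0},\qquad y_{e,l+1}=2y_{e,l}\quad(0\leqslant l<\lceil\log_2T\rceil).\tag{2}$$
Up to polylogarithmic factors, the rows and columns have norm $O(h)$ and the total norm is $O(T^2h)$. This gives the bounds on $M$.

For a satisfiable formula, take all variables in $U$ equal to $1$, and take $x_v,y_{e,0}\in[0,p)$ according to part 1. Up to polylogarithmic factors, $|k_e|=O(h)$ and only $O(Th^2)$ of the $y_{e,0}$ are nonzero. Hence $\|z\|_1\leqslant T^2h^3$.

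Finally, suppose $z\geqslant1$ on $U$, $\|z\|_1\leqslant T^3/h^8$, and at most $N=T^2/h^8$ equations fail. A set containing at most half of the vertices of a cube has at least as many outgoing edges as vertices. So all but $2N$ variables of $U$ have a common value $u$, and $1\leqslant u\leqslant T$. One of our primes $p$ does not divide $u$.

If all equations (2) for $e$ hold and $y_{e,0}\ne0$, they contribute at least $T$ to $\|z\|_1$. This happens for at most $N$ indices $e$. Consequently $u^{-1}x\bmod p$ violates at most $4N\leqslant T^2/h^7$ equations of the system for $p$. By part 1, the formula is satisfiable. ∎

### 3.3. Arrays with Zero Line Sums

Integer systems can be represented by arrays with prescribed line sums (De Loera and Onn, 2006). We need a representation that has nearly linear size and tolerates errors. Elements of a Cartesian power $\Sigma^K$ are called *cells*, and their coordinates are called *digits*. A *line* is obtained by fixing all digits but one.

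Let $K$ be the multiple of $d$ with $r+6\leqslant K\leqslant r+5+d$.

**Lemma 4.** *One can construct sets $\mathcal U\subseteq\mathcal C\subseteq\Sigma^K$, with $|\Sigma|=\Theta(h^2)$ and $|\mathcal U|\geqslant T^2$, such that the following holds for integer arrays $z$ supported on $\mathcal C$.*

1. *If the formula is satisfiable, some $z$ has all line sums zero, equals $1$ on $\mathcal U$, and has $\|z\|_1=O(T^2h^3)$.*
2. *Otherwise, every $z$ with $z\geqslant1$ on $\mathcal U$ and $\|z\|_1\leqslant T^3/h^8$ has more than $T^2/h^{10}$ nonzero line sums.*

*Proof.* Replace a variable $v$ whose column in $M$ has norm $k$ by copies $v_1,\dots,v_{2k}$. Impose $v_i+v_{i+1}=0$, and give this equation colour 1 or 2 according to the parity of $i$. Write each row of $M$ as a sum of copies, using odd copies for positive coefficients, even copies for negative ones, and no copy twice. Give these equations colour 3. There are at most $2T^2h^2$ copies. For each colour, the equations say that certain disjoint blocks, of at most $h^2$ copies each, have sum zero.

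Put $\rho=K-3$ and $D=\{0,\dots,h^2-1\}$. Give the copies distinct positions in $D^\rho$. For each colour $c$, choose a permutation of $D^\rho$ that moves every block of that colour into its own line in the first direction. There are enough lines because $\rho-1\geqslant r+2$. Factor this permutation by Proposition 1.

A cell has $\rho$ main digits and three auxiliary digits, one per colour. Each digit consists of a value in $D$ and a *stamp*. The *home cell* of a copy has its position as the main values, zero auxiliary values, and blank stamps. For a copy in a block of colour $c$, build a *wire* of cells from its home cell as follows.

- Step $2j-1$ writes into auxiliary digit $c$ the current value of the main digit on which the $j$th factor acts.
- Step $2j$ rewrites that main digit according to the $j$th factor.
- The last step, number $4\rho-1$, writes zero into auxiliary digit $c$.

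The digit written at step $t$ receives the stamp $(c,t)$, even if its value is unchanged.

We claim that the line along which step $t$ moves contains no home or wire cell other than the two cells of that step. For $t\geqslant2$, its fixed digits carry the stamp $(c,t-1)$ and no later stamp. So any cell on it belongs to a wire of colour $c$ at a time $t'\geqslant t-1$. If $t'>t$, that cell has the stamps $(c,t')$ and $(c,t'-1)$ in two different digits. One of these digits is fixed on the line, which is impossible. For $t=1$, all fixed stamps are blank, and again only times $t-1$ and $t$ of colour $c$ can occur. In either case, the fixed values determine the position before step $t$, and hence the wire. This proves the claim.

Similarly, the last cells of the wires of a block lie on a line containing no other home or wire cell. Call the lines of these two kinds *designated*. Zero sums on them make the values alternate in sign along each wire and enforce the block equations.

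Let $\Sigma$ consist of the value–stamp pairs and one more symbol $\infty$. Let $\mathcal C$ consist of the home and wire cells, together with all cells that have a digit $\infty$ and lie on no designated line. Let $\mathcal U$ consist of the home cells of the copies $v_1$ with $v\in U$.

A solution of $Mz=0$ gives values on the home and wire cells with all designated sums zero. Extend this array in each direction in turn, placing minus the line sum at $\infty$. All line sums become zero, the support lies in $\mathcal C$, and the norm grows by a constant factor.

Conversely, read the variable $v$ from the home cell of $v_1$. A nonzero designated sum affects at most one block equation, and hence at most $h^2$ rows of $M$. Lemma 3 gives the second assertion. ∎

### 3.4. Families of Parallel Hyperplanes

Put $\kappa=K/d$. Choose distinct primes $p_1,\dots,p_\kappa$ between $|\Sigma|$ and $2^\kappa|\Sigma|$, and set
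$$s=\prod_ip_i,\qquad I=\max_ip_i=\Theta(h^2),\qquad Q=sI^2+\tfrac12,\qquad R=sI^5.$$
Identify $\Sigma$ with $\{0,\dots,|\Sigma|-1\}$, and index the digits by pairs $(c,i)$ with $1\leqslant c\leqslant d$ and $1\leqslant i\leqslant\kappa$. Identify a cell with the vector $a\in\{1,\dots,s\}^d$ for which $a_c\bmod p_i$ is its digit $(c,i)$. Writing $e_c$ for the coordinate vectors, we have
$$a,a'\text{ lie on one line in direction }(c,i)\iff a-a'\in(s/p_i)\mathbb Ze_c.\tag{3}$$

Write points of $\mathbb R^n$ as $(x,y)\in\mathbb R^d\times\mathbb R$, and put
$$t_a=y-\frac{a\cdot x}{Q},\qquad t'_a=t_a-x_1.$$
The *main hyperplanes* are $t_a=b$ and $t'_a=b$, for $a\in\mathcal C$ and integers $|b|\leqslant8R$. There are $O(Rh^{2K})$ of them. We consider functions
$$G=\sum_{a,b}\big(w_{a,b}\mathbf 1[t_a>b]-w'_{a,b}\mathbf 1[t'_a>b]\big)\tag{4}$$
with integer coefficients. The sum of the absolute values of the coefficients is denoted by $\|G\|$.

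Given a coordinate $c$ and a step $\Delta$, take $\Delta$ times the surface measure on the hyperplanes $x_c\in\Delta\mathbb Z$. Its *dual lattice* is $\Delta^{-1}\mathbb Ze_c$. We use $K+1$ such measures:

- $\mu_0$, with coordinate $1$ and step $1$;
- $\mu_{c,i}$, with coordinate $c$ and step $Qp_i/s$.

Each is the product of $dy$ and a measure in $x$, denoted by the same symbol. Let $\mu$ be their sum, restricted to the box $[-3R,3R]^n$. Its mass is $O(R^n)$.

PROPOSITION 2. Let an array $z$ supported on $\mathcal C$ have zero line sums, and let $w_{a,b}=w'_{a,b}=z_a$. Then $G=0$ at every point of the support of $\mu$ outside the main hyperplanes.

*Proof.* At such points, $G=\sum_az_a(\lfloor t_a\rfloor-\lfloor t_a-x_1\rfloor)$. If $x_1\in\mathbb Z$, this equals $x_1\sum_az_a=0$. On the support of $\mu_{c,i}$, relation (3) shows that $t_a\bmod1$ is constant along each line in direction $(c,i)$. So each such line contributes zero. ∎

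We shall prove an approximate converse. The next lemma supplies frequencies at which different families do not interfere.

**Lemma 5.** *For each $\theta\in[-\frac12,\frac12]$ there is $\omega\in\theta+\mathbb Z$ such that $I/2\leqslant\omega\leqslant2I$ and $|j+Q\theta/\omega|\geqslant I^{-2}$ for all integers $j\ne0$.*

*Proof.* Put $f(i)=Q\theta/(i+\theta)$. If $|f(I)|\leqslant\frac12$, take $\omega=I+\theta$. Otherwise consider the absolute values of the forward differences of $f$ at $I$:
$$D_k=\frac{|Q\theta|\,k!}{(I+\theta)\cdots(I+\theta+k)}.$$
We have $D_k\geqslant D_{k-1}/(2I)$. Also $D_{\kappa+2}=O(1/I)$, because $s\leqslant I^\kappa$. Thus $1/(4I)\leqslant D_k\leqslant\frac12$ for some $k\leqslant\kappa+2$.

If $f(I),\dots,f(I+k)$ were all within $I^{-2}$ of integers, then $D_k$ would be within $2^kI^{-2}<1/(4I)$ of an integer. So some $f(i)$ among them is not, and we take $\omega=i+\theta$. ∎

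**Lemma 6.** *Let $G$ have the form (4), with $\|G\|\leqslant RT^3$. Suppose that*
$$\int(G-g_0)^2d\mu=O(\tau^2R^n)$$
*for a constant function $g_0$ and some $\tau\geqslant1$. Then there is an integer $b_0$, $|b_0|\leqslant R/2$, such that the array $z_a=w_{a,b_0}$ has $\|z\|_1\leqslant3\|G\|/R$ and only $O(I^4\tau^2)$ nonzero line sums.*

*Proof.* Write $\mathrm e(t)=\exp(2\pi\mathrm it)$. A quantity is *negligible* if it is $O_N(h^{-N})$ for every $N$. A *window* is a smooth function, supported in a cube of side $O(R)$, whose derivatives of each order $j\geqslant0$ are $O_j(R^{-j})$. Distances are taken in the maximum norm.

The Fourier transform of a window $W$ at $\xi$ is $O_N(R^n(R|\xi|)^{-N})$. Every dual lattice has step at least $1/Q\geqslant I/R$. Poisson summation therefore gives the following rule, in $\mathbb R^d$ or $\mathbb R^n$, for each of our $K+1$ measures $\mu_*$.

(P) *The integral $\int W(v)\,\mathrm e(\xi\cdot v)\,d\mu_*(v)$ is negligible if $\xi$ is at distance at least $I/R$ from the dual lattice.*

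All sums below have polynomially many terms with polynomially bounded coefficients, so negligible terms remain negligible after summation.

For a smooth function $\varphi$ supported in the box, put $\langle\varphi\rangle=-\int(G-g_0)\,\partial_y\varphi\,d\mu_*$. Integration in $y$ gives
$$\langle\varphi\rangle=\sum_{a,b}\Big(w_{a,b}\int\varphi|_{t_a=b}\,d\mu_*(x)-w'_{a,b}\int\varphi|_{t'_a=b}\,d\mu_*(x)\Big).\tag{5}$$
If the Gram matrix of functions $\partial_y\varphi_j$ in $L^2(\mu_*)$ has absolute row sums at most $\Lambda$, its operator norm is at most $\Lambda$. Hence
$$\sum_j|\langle\varphi_j\rangle|^2=O(\Lambda\tau^2R^n).\tag{6}$$
Fix a smooth function $\gamma:\mathbb R\to[0,1]$ supported in $[-1,1]$ and equal to $1$ on $[-\frac12,\frac12]$.

1\. *The weights hardly depend on $b$.* Use the measure $\mu_0$. For each $\theta\in\frac1{4R}\mathbb Z\cap[-\frac12,\frac12)$, take $\omega$ from Lemma 5. For $a\in\mathcal C$ put
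$$\varphi_{a,\theta}=\mathrm e(\omega t_a)\,\gamma(t_a/R)\,\gamma(t'_a/R)\prod_{c=2}^d\gamma(x_c/R).$$

Consider the terms of (5) belonging to a cell $a'\ne a$. On $t_{a'}=b$, the frequency in $x$ is $\omega(a'-a)/Q$. Its norm lies between $1/Q$ and $1/4$, so (P) applies.

On $t'_{a'}=b$, the frequency is $\omega(a'-a)/Q+\omega e_1$. Rule (P) applies at once if $a'-a$ has a nonzero coordinate other than the first. Otherwise $a'-a=je_1$ with $j\ne0$. Modulo $1$, the first coordinate of the frequency is then
$$\theta+\frac{\omega j}{Q}=\frac\omega Q\Big(j+\frac{Q\theta}\omega\Big).$$
Its absolute value is at most $3/4$ and, by Lemma 5, at least $1/(2IQ)\geqslant I/R$. So (P) applies again.

The two families of the cell $a$ can be evaluated exactly. Put
$$\Gamma=\sum_{b\in\mathbb Z}\gamma(b/R),\qquad\Gamma'=\Big(R\int\gamma\Big)^{d-1},\qquad\bar z_a=\frac1\Gamma\sum_b\gamma(b/R)w'_{a,b}.$$
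When one of $t_a,t'_a$ is a fixed integer, the other runs through $\mathbb Z$ as $x_1$ does. Therefore, up to a negligible term,
$$\langle\varphi_{a,\theta}\rangle=\Gamma\Gamma'\sum_b\mathrm e(\theta b)\,\gamma(b/R)\,(w_{a,b}-\bar z_a),\qquad\Gamma\Gamma'\geqslant R^d.\tag{7}$$

The function $\partial_y\varphi_{a,\theta}$ is $I$ times a window times a wave of frequency $(-\omega a/Q,\omega)$. By (P), its inner product with $\partial_y\varphi_{a',\theta'}$ is negligible unless
$$|\omega-\omega'|<I/R\quad\text{and}\quad|\omega a-\omega'a'|/Q<I/R.$$
The first condition leaves $O(I)$ choices of $\theta'$. For each of them, the second leaves at most one $a'$. Thus (6) holds with $\Lambda=O(I^3R^n)$. Parseval's identity modulo $4R$, applied to (7), gives
$$\sum_a\sum_{|b|\leqslant R/2}(w_{a,b}-\bar z_a)^2=O\Big(\frac{I^3\tau^2R^{2n}}{R^{2d+1}}\Big)=O(I^3\tau^2R).$$

Choose $b_0$ for which both $\sum_a(w_{a,b_0}-\bar z_a)^2$ and $\sum_a|w_{a,b_0}|$ are at most three times their averages over $|b|\leqslant R/2$. Then $z_a=w_{a,b_0}$ has the required norm, and
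$$\sum_a\sum_{|b|\leqslant R/2}(w_{a,b}-z_a)^2=O(I^3\tau^2R).\tag{8}$$

2\. *The line sums are small.* Fix a direction $(c,i)$ and use the measure $\mu_{c,i}$. Put
$$W=\gamma(4y/R)\prod_{l=1}^d\gamma(x_l/R).$$
For each line $\ell$ in this direction that meets $\mathcal C$, choose $a\in\ell\cap\mathcal C$ and put $\varphi_\ell=\mathrm e(t_a)W$.

On $t_{a'}=b$, the frequency is $(a'-a)/Q$. If $a'\notin\ell$, then by (3) it is at distance at least $1/Q$ from the dual lattice. If $a'\in\ell$, then $\mathrm e(t_a)=1$ on the support of the measure within this hyperplane. On $t'_{a'}=b$, the frequency is $(a'-a+Qe_1)/Q$. It is always at distance at least $1/(2Q)$ from the dual lattice, since $Q\in\frac12+\mathbb Z$. Hence, up to a negligible term,
$$\langle\varphi_\ell\rangle=\sum_{a'\in\ell\cap\mathcal C}\sum_bw_{a',b}W_{a',b},\qquad W_{a',b}=\int W|_{t_{a'}=b}\,d\mu_{c,i}(x).$$

Here $W_{a',b}=O(R^d)$, and it vanishes for $|b|>R/2$. By Poisson summation in $b$, the sum $\sum_bW_{a',b}$ differs negligibly from $\int W\,d\mu_{c,i}=\Theta(R^n)$, which does not depend on $a'$. A line has at most $I$ cells, so the Cauchy–Schwarz inequality gives, up to a negligible term,
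$$R^{2n}\Big(\sum_{a'\in\ell}z_{a'}\Big)^2=O\Big(|\langle\varphi_\ell\rangle|^2+IR^{2d+1}\sum_{a'\in\ell\cap\mathcal C}\ \sum_{|b|\leqslant R/2}(w_{a',b}-z_{a'})^2\Big).$$

By (3) and (P), the functions $\partial_y\varphi_\ell$ of distinct lines have negligible inner products. So (6) holds with $\Lambda=O(R^n)$. Summing over $\ell$ and using (8), we find that the squares of the line sums add up to $O(I^4\tau^2)$. The line sums are integers, and there are $K=O(1)$ directions. ∎

### 3.5. Proof of Theorem 4

**Test points.** The main hyperplanes cut the hyperplane sections carrying $\mu$ into polynomially many convex pieces. Since $n$ is fixed, we can compute the measure of each piece and a rational point in its relative interior. Apply Theorem 3 to these weighted points and to the span of $1$ and the indicators in (4). Taking $g=1$ shows that $\mu'$ has mass $O(R^n)$. We obtain a set $P$ of $O(Rh^{2K})$ points, in the support of $\mu$ and outside the main hyperplanes, such that
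$$\int(G-g_0)^2d\mu=O(R^n)\cdot\max_{p\in P}(G(p)-g_0)^2\tag{9}$$
for every $G$ of the form (4) and every constant $g_0$.

Choose a rational $0<\eta\leqslant1/10$ so small that no main hyperplane meets a segment $[p-\eta e_1,p+\eta e_1]$ with $p\in P$. Require also that distinct first coordinates of points of $P$ differ by more than $2\eta$. Put
$$X=\{p_1\pm\eta:p\in P\},\qquad x^*=40RQ\,(1,s,\dots,s^{d-1}),\qquad\xi^\pm=x_1^*\pm\eta.$$

The main hyperplanes cross the vertical line $x=x^*$ at distinct integer heights, all at least $32R$. Indeed, the hyperplanes $t_a=0$ cross it at distinct positive even multiples of $20R$, and the hyperplanes $t'_a=0$ at distinct odd multiples exceeding $40R$. Let $Y_{a,b}$ be the height at which $t_a=b$ crosses it.

**The instance.** The sets $A$ and $B$ consist of three groups of points.

1. For $p\in P$, put $p+\eta e_1$ into $A$ and $p-\eta e_1$ into $B$.
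2. Put $(\xi e_1,-30R)$ into $A$ for $\xi=\xi^+$, and into $B$ for $\xi\in X$. Put $(\xi e_1,-20R)$ into $A$ for $\xi\in X$, and into $B$ for $\xi=\xi^-$.
3. For $a\in\mathcal U$ and $|b|\leqslant R$, put $(x^*-\eta e_1,Y_{a,b}+\frac14)$ into $A$ and $(x^*+\eta e_1,Y_{a,b}-\frac14)$ into $B$.

The pool contains the constants $\pm1$ and both orientations of the following hyperplanes:

- the main hyperplanes;
- one hyperplane $x_1=\mathrm{const}$ between any two consecutive elements of $X\cup\{\xi^-,\xi^+\}$;
- $y=-25R$, $y=-15R$, and $y=Y_{a,b}-\frac12$ for the pairs in group 3.

No sample point lies on these hyperplanes. Every function (4) vanishes on group 2. The only main hyperplane separating a pair in group 3 is $t_a=b$.

An integer combination of $1$ and the halfspace indicators of the pool has the form
$$\Phi=G+g_1(x_1)+g_2(y),$$
where $g_1$ and $g_2$ are step functions. Let $\|\Phi\|$ be the sum of the absolute values of its coefficients. Say that $\Phi$ *separates* if it is positive on $A$ and negative on $B$. On the sample, $\operatorname{sgn}f=2\cdot\mathbf 1[f>0]-1$. So a committee of $q$ members gives a separating $\Phi$ with $\|\Phi\|\leqslant3q$, and a separating $\Phi$ gives a committee of at most $2\|\Phi\|$ members.

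**The satisfiable case.** Take $z$ from Lemma 4, and put $w_{a,b}=w'_{a,b}=8z_a$. By Proposition 2, $G$ vanishes on group 1. Set $g_1(p_1\pm\eta)=\pm1$ and $g_1(\xi^\pm)=\pm3$.

Let $g_2$ equal $-2$ below $-25R$, switch to $2$ there, and switch to $0$ at $-15R$. At each height $Y_{a,b}-\frac12$ in the pool, let it switch to $-G(x^*,Y_{a,b}-\frac14)-4$. Groups 1 and 2 are then classified correctly. On a pair in group 3, $\Phi$ takes the values $8-4-3=1$ and $-4+3=-1$.

The total variation of $g_1$ is $O(|P|)$, and that of $g_2$ is at most $\|G\|+O(1)$. Hence
$$\mathrm{opt}=O(RT^2h^3+|P|)=O(Rh^{2K}).\tag{10}$$

**The unsatisfiable case.** Let $\Phi$ separate. We show that
$$\|\Phi\|=\Omega(RT^3/h^9).\tag{11}$$
We may assume $\|\Phi\|\leqslant RT^3$. Put $\tau=\max_Xg_1-\min_Xg_1$.

The function $g_2$ has a constant value $c_0$ on group 1, so
$$-g_1(p_1+\eta)<G(p)+c_0<-g_1(p_1-\eta)\qquad(p\in P).$$
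Thus $\tau\geqslant1$, and $G$ varies by at most $\tau$ on $P$. Group 2 gives $g_1(\xi^-)<g_1(\xi)<g_1(\xi^+)$ for all $\xi\in X$. Group 3 then gives
$$w_{a,b}>g_1(\xi^+)-g_1(\xi^-)>\tau\qquad(a\in\mathcal U,\ |b|\leqslant R).\tag{12}$$

By (9), Lemma 6 applies. By (12), the resulting array $z$ is at least $1$ on $\mathcal U$. If $\|z\|_1>T^3/h^8$, then $\|G\|\geqslant RT^3/(3h^8)$, and (11) holds. Otherwise Lemma 4 gives $I^4\tau^2=\Omega(T^2/h^{10})$, so $\tau=\Omega(T/h^9)$. Now (12) gives $\|G\|\geqslant RT^2\tau$, and (11) holds again.

**General position and the exponent.** Let $m=C_0Rh^{2K}$, with an integer constant $C_0$ so large that $m$ exceeds the number of points, the size of the pool, and the bound (10). Repeat a sample point until there are $m$ points.

Move the points one at a time, by small vectors $(t,t^2,\dots,t^n)$, inside their open cells of the pool arrangement. A hyperplane excludes at most $n$ values of $t$. So one of polynomially many trial values avoids the affine hulls of all sets of at most $n$ earlier points. The resulting set is in general position, and no vote has changed.

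A satisfiable formula gives $\mathrm{opt}\leqslant m$. For an unsatisfiable one, (11) and $K\leqslant r+5+d$ give
$$\frac{\mathrm{opt}}m=\Omega(h^{3r-9-2K})=\Omega(h^{r-2d-19}).$$
Since $R=O(h^{2K/d+10})$, we have $m=O(h^{2n(r+5+d)/d+10})$. Finally,
$$\lim_{r\to\infty}\frac{r-2d-19}{2n(r+5+d)/d+10}=\frac d{2n}=\alpha.$$
Choosing $r$ and then $h_0$ large enough gives $\mathrm{opt}>m^{1+\alpha-\varepsilon}$. ∎

## 4. Approximation Algorithm

Put $\sigma(z)=1$ on $A$ and $\sigma(z)=-1$ on $B$. Committees from $\mathcal F$ are exactly the integer feasible points of the linear program
$$\min\sum_{f\in\mathcal F}x_f,\qquad\sigma(z)\sum_{f\in\mathcal F}x_f\operatorname{sgn}f(z)\geqslant1\quad(z\in Z),\qquad x\geqslant0.\tag{13}$$
A rational solution can be scaled to an integer one, so a committee exists exactly when (13) is feasible. Its value $\mathrm{opt}^*$ then satisfies $1\leqslant\mathrm{opt}^*\leqslant\mathrm{opt}$. We round binary digits by the method of Lovász *et al.* (1986).

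Algorithm 1. **Rounded Committee**

1. Find a basic optimal solution $x$ of (13), or report that no committee exists. Put $J=\lceil\log_2m\rceil$ and $t=1$.
2. Obtain $w$ by rounding the coordinates of $tx$ down to multiples of $2^{-J}$.
3. For $j=J,J-1,\dots,1$:
   - (a) apply Theorem 2 to the set $S_j=\{f:2^jw_f\text{ is odd}\}$;
   - (b) reverse all signs, if necessary, so that $\sum_f\chi_f\leqslant0$;
   - (c) add $2^{-j}\chi_f$ to $w_f$ for each $f\in S_j$.
4. If $w$ is feasible for (13), return it. Otherwise double $t$ and go to Step 2.

**Theorem 5.** *Fix $n\geqslant2$. On every feasible instance of MASC-P($n$), Algorithm 1 finds in polynomial time a committee of size at most*
$$\mathrm{opt}^*\cdot O\Big(\min\big\{m^\alpha\sqrt{\log m},\ (\mathrm{opt}^*)^{(n-1)/(n+1)}\log m\big\}\Big).$$

*Proof.* The vector $x$ has at most $m$ nonzero coordinates. Step 3 keeps $w$ nonnegative, does not enlarge its support or its sum, and ends with an integer vector. Hence $\|w\|_1\leqslant t\,\mathrm{opt}^*$ throughout, and $|S_j|\leqslant\min\{m,2^jt\,\mathrm{opt}^*\}$.

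For $tx$, the left-hand side of each constraint is at least $t$. Steps 2 and 3 change it by at most
$$1+\sum_{j=1}^J2^{-j}\,O\big(|S_j|^\alpha\sqrt{\log m}\big)=O\big(\min\{m,t\,\mathrm{opt}^*\}^\alpha\sqrt{\log m}\big).$$
Once $t$ exceeds this quantity, all left-hand sides are positive integers, and the algorithm stops. Since $\alpha/(1-\alpha)=(n-1)/(n+1)$, this happens within the stated bound. The number of doublings is $O(\log m)$. ∎

COROLLARY 1. For each fixed $n\geqslant2$, MASC($n$) and MASC-GP($n$) can be approximated in polynomial time within $O(m^{1/2-1/(2n)}\sqrt{\log m})$.

COROLLARY 2. Fix $n\geqslant2$ and assume $P\ne NP$. The infimum of the exponents $\beta$ for which MASC-P($n$) has a polynomial-time $O(m^\beta)$-approximation algorithm equals $1/2-1/(2n)$. The same holds for sets in general position.

## 5. Conclusions

Unless $P=NP$, the approximability exponent of selecting a minimum committee from a given pool equals the discrepancy exponent of halfspaces. It is $1/4$ in the plane and $1/3$ in three dimensions, and it increases strictly with the dimension towards $1/2$. Table 1 collects the bounds proved here.

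Table 1. Approximability in fixed dimension $n\geqslant2$, with $\alpha=1/2-1/(2n)$

| Problem | NP-hard ratio | Polynomial-time ratio |
|---|---|---|
| MASC-P($n$) | $m^{\alpha-\varepsilon}$ | $O(m^\alpha\sqrt{\log m})$ |
| MASC-P($n$), general position | $m^{\alpha-\varepsilon}$ | $O(m^\alpha\sqrt{\log m})$ |
| MASC($n$), MASC-GP($n$) | not determined here | $O(m^\alpha\sqrt{\log m})$ |

Two questions are not settled by these results. The first is whether the exponent stays the same when all hyperplanes are available. The second is whether the exponent $(n-1)/(n+1)$ in Theorem 5 is optimal for polynomial-time algorithms. Our hard instances have committees too large to decide this.
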